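# An Efficient Multiplier for Regenerative Stochastic Approximation in the Heavy-Traffic GI/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu's algorithm for the GI/G/1 queue steps along an unbiased estimator of a positive multiple of the gradient. We show that the choice of multiplier limits the statistical efficiency of the algorithm. The setting is a service time scale parameter, unknown input distributions with seven finite moments (one of them atomless), and an optimal load $\rho$ tending to 1. With Fu's multiplier, no unbiased estimator based on a bounded number of busy periods has limiting efficiency above $2/5$, relative to the semiparametric information bound. We introduce another multiplier, the mean idle period times a Laplace transform of the waiting time. It admits an explicit estimator, computed from two busy periods in linear time, whose efficiency is $1-O((1-\rho)^2)$. The resulting algorithm converges w.p.1. Every regular estimator from boundedly many busy periods whose efficiency tends to 1 has a multiplier with the same limiting response to a reduction in load.

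**Key Words.** Stochastic approximation, perturbation analysis, single-server queues, heavy traffic, information bounds.

## 1. Introduction

Suppose that the speed of a server is to be tuned on line, without knowledge of the arrival and work distributions. The problem is

$$\min_\theta J(\theta)\triangleq \bar T(\theta)+C(\theta),\qquad C(\theta)=c/\theta,$$

where $\theta$ is the time taken per unit of work and $\bar T$ is the mean steady-state system time. Fu (Ref.1), building on the infinitesimal perturbation analysis (IPA) of Suri and Zazanis (Ref.2), proved the convergence of a projected recursion

$$\theta_{n+1}=[\theta_n-a_nG_n]_{a'}^{b'},\qquad E[G_n\mid\text{past}]=m\,J'(\theta_n),\quad m>0. \tag{1}$$

We call $m$ the *multiplier*. Fu takes $m=E\eta$, where $\eta$ is the number of customers in a busy period. For general regenerative systems he takes the squared mean cycle length and uses two cycles per step.

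A multiplier does not move the root, and its value at the root can be absorbed into the step size, so the choice may appear immaterial. We show that it is not. Define efficiency as the information bound divided by the asymptotic variance per customer, and let the optimal load $\rho$ tend to 1. For inputs with seven moments, one of them atomless, and a bounded number of busy periods per step, we prove the following.

| Multiplier | Efficiency | Result |
|---|---|---|
| $(E\eta)^2$ | at most $32/(57\pi)+o(1)$, for every estimator | Theorem 5.1 |
| $E\eta$ | at most $2/5+o(1)$, for every estimator; attained by Fu's | Theorem 5.1 |
| $EI\cdot Ee^{-rW}$ | $1-O((1-\rho)^2)$, for an explicit estimator | Theorem 4.1 |

Here $I$ is the idle period, $W$ is the steady-state waiting time, and $1/r$ is the mean system time at the optimum, which can be learned during the run. Theorem 5.2 shows that efficiency forces the limiting shape of the multiplier. Theorem 5.3 shows, for light-tailed M/G/1 queues, that some loss is unavoidable at any fixed load.

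Later work on IPA algorithms established convergence for other update times (Refs.3,4) and finite-time and regret bounds (Refs.5,6). The closest result is that of Tang, L'Ecuyer, and Chen (Ref.7), who show that averaged IPA algorithms have the same optimal limit covariance under regenerative and fixed-length updates. That optimality holds for the given gradient estimator. In heavy traffic, our estimator reduces the variance by a further factor of $5/2$. Coupling methods (Refs.8,9) give exactly unbiased estimators of steady-state means and derivatives. These correspond to $m=1$, which by Theorem 5.1 is also inefficient when boundedly many busy periods are used.

Our construction combines a differentiated form of Marshall's idle-time identity (Ref.10), which Minh and Sorli (Ref.11) used for simulation, with random walk duality (Ref.12, Chapter VIII). The cancellation in its variance resembles that of approximating martingales (Ref.13), but needs no knowledge of the input law. The projection argument of Section 3 and the curvature obstruction in Theorem 5.3 follow the theory of estimating functions (Ref.14). Theorem 5.1 uses Barankin's method (Ref.15).

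Two restrictions should be noted. Our lower bounds concern unknown input laws, so they do not constrain a simulation that exploits known ones. Also, Section 5 concerns recursions of the form (1), and not plug-in methods that store all the data (Ref.16).

## 2. A Family of Unbiased Estimators

Customer $i$ brings work $\xi_i\ge0$ and has service time $\theta\xi_i$. The next customer arrives $A_i\ge0$ later. The two sequences are i.i.d. and mutually independent. Let $\mathcal P_\theta$ be the set of input laws for which

$$E\xi^7+EA^7<\infty,\qquad \xi\text{ or }A\text{ is atomless},\qquad \mu\triangleq EA-\theta E\xi>0.$$

Define

$$Z_i=\theta\xi_i-A_i,\quad S_n=\sum_{i=1}^nZ_i,\quad S_n'=\sum_{i=1}^n\xi_i,\quad \eta=\min\{n\ge1:S_n\le0\}.$$

For $n<\eta$, customer $n+1$ waits $S_n$. **A sum without limits runs over $n=0,\dots,\eta-1$.** We write $\mathcal F_n$ for the history of the first $n$ customers and $\|\cdot\|$ for the $L^2$ norm.

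We use Wald's identities and two standard facts (Ref.17, Chapters 1 and 3). First, $E\eta^7<\infty$. Second, for $j\ge2$ and $h_i=h(\xi_i,A_i)$,

$$E\max_{n\le\eta}|h_1+\dots+h_n|^j\le K_j\,E|h_1|^j\,E\eta^{j}, \tag{2}$$

and $E\eta^j$ may be replaced by $E\eta^{j/2}$ if $Eh_1=0$.

Let $\tau=\min\{n:S_n>0\}$, $p=P(\tau<\infty)$, and $q=1-p$. Let $H,H_1,H_2,\dots$ be i.i.d. with the law of $S_\tau$ given $\tau<\infty$. The *chain* of $n$ is

$$\mathcal C_n=\{0\le j\le n: S_j<S_i\text{ for all }j<i\le n\}.$$

For $n<\eta$, its elements are $0=n_0<\dots<n_k=n$. We call the differences $S_{n_i}-S_{n_{i-1}}$ the *rises* of $n$. For $n\ge1$, put $\pi(n)=n_{k-1}$, the latest earlier index with a smaller wait.

**Lemma 2.1.** For every nonnegative measurable function $\psi$ of finite sequences,

$$E\sum\psi(\text{rises of }n)=\sum_{k\ge0}p^kE\psi(H_1,\dots,H_k).$$

*Proof.* Reverse the first $n$ increments. The event that $\eta>n$ and $n$ has $k$ rises becomes the event that $n$ is the $k$th strict ascending ladder epoch. The rises become the ladder heights, in reverse order. Sum over $n$ and $k$. $\square$

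In particular, $E\eta=1/q$. Since $W=\max_nS_n$ is a geometric sum of ladder heights,

$$E\psi(W)=qE\sum\psi(S_n),\qquad EW=pEH/q.$$

Now $W$ is convex in $\theta$, and its maximizing index is unique w.p.1. Hence $\bar T=\theta E\xi+EW$ is convex and continuously differentiable. The same reversal gives the IPA formula

$$\bar T'=E\xi+qE\sum S_n'=qEY',\qquad Y'\triangleq\sum S'_{n+1}.$$

Fu's estimator is $G_{\rm F}=Y'+\eta C'$, with $EG_{\rm F}=E\eta\,J'$.

For $n\ge0$, let $n^+=\min\{j>n:S_j\le S_n\}$, and define

$$I_n=S_n-S_{n^+},\qquad B_n=S'_{n^+}-S'_n.$$

The pair $(I,B)\triangleq(I_0,B_0)$ consists of the idle period and the work in the busy period, and $EI=\mu/q$. Each $(I_n,B_n)$ is a copy of $(I,B)$ independent of $\mathcal F_n$. If $n<\eta$, then $n^+\le\eta$.

**Lemma 2.2.** We have

$$2\mu EW=EZ^2-qEI^2,\qquad \mu\bar T'=E\xi\,EW+\theta\operatorname{Var}\xi+qE[IB]. \tag{3}$$

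*Proof.* Take expectations in the telescoping sums

$$I^2=\sum(2S_nZ_{n+1}+Z_{n+1}^2),\qquad -IB=\sum(S_n\xi_{n+1}+S_n'Z_{n+1}+Z_{n+1}\xi_{n+1}),$$

multiply by $q$, and use $E[Z\xi]+\mu E\xi=\theta\operatorname{Var}\xi$. $\square$

We now multiply the second identity by $b\triangleq E\sum e^{-rS_n}$, for a constant $r\ge0$. The chains allow the resulting products of expectations to be estimated within one busy period. Set $R_0=0$ and $v_0=1$, and for $1\le n<\eta$ put

$$R_n=R_{\pi(n)}+(S_n-S_{\pi(n)})e^{-rS_{\pi(n)}},\qquad v_n=e^{-rS_n}-e^{-rS_{\pi(n)}}.$$

Let $\hat\xi$ be the work of the first customer in a second, independent busy period. Define

$$\Phi_r=\sum\Big\{R_n\xi_{n+1}-C'e^{-rS_n}Z_{n+1}+\theta e^{-rS_n}\xi_{n+1}(\xi_{n+1}-\hat\xi)+v_nI_nB_n\Big\}. \tag{4}$$

Let $\hat\Phi_r$ be the same expression with the two busy periods exchanged. Our estimator is

$$G_r=(\Phi_r+\hat\Phi_r)/2.$$

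It can be computed with a stack that initially holds the index 0. At step $n$, pop every $j$ with $S_j\ge S_n$; these are the indices with $j^+=n$. If the stack is now empty, then $n=\eta$. Otherwise its top is $\pi(n)$, and we push $n$. The total work is $O(\eta)$.

Since $n\in\mathcal C_j$ exactly when $n\le j<n^+$,

$$\sum v_nI_nB_n=\sum_{j<\eta}\xi_{j+1}\sum_{n\in\mathcal C_j}v_nI_n,\qquad \sum_{n\in\mathcal C_j}|v_n|\le2. \tag{5}$$

Also $0\le R_n\le S_n$ and $I_n\le A_{n^+}$. Hence, uniformly in $r$ and for $\theta$ in a compact subset of $(0,\infty)$,

$$|\Phi_r|\le K(D^2+D\hat\xi),\qquad D\triangleq\sum(1+\xi_{n+1}+A_{n+1}). \tag{6}$$

By (2), $ED^7<\infty$.

**Theorem 2.1.** For every $r\ge0$ and every law in $\mathcal P_\theta$,

$$EG_r=m_rJ'(\theta),\qquad m_r=\mu b=EI\cdot Ee^{-rW}\ge\mu.$$

*Proof.* Put $u=pEe^{-rH}$. By Lemma 2.1, $b=1/(1-u)\ge1$, and

$$E\sum R_n=\sum_{k\ge1}\sum_{i=1}^ku^{i-1}(pEH)p^{k-i}=bEW,\qquad E\sum v_n=b-pb=qb.$$

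The event $\{\eta>n\}$ and the variables $S_n,R_n,v_n$ are $\mathcal F_n$-measurable. Therefore

$$E\Phi_r=b\{E\xi\,EW+\mu C'+\theta\operatorname{Var}\xi+qE[IB]\},$$

which equals $\mu bJ'$ by (3). $\square$

## 3. Optimization

Fix the true input law, and choose units so that $E\xi=EA=1$. The estimators do not know these means. The load is now $\theta$, and $\mu=1-\theta$. The function $J$ is strictly convex and has a unique minimizer $\theta_*\in(0,1)$.

An *estimator with multiplier $m$* is a function $G$ of the data in $M$ independent busy periods, run at $\theta$, such that

$$E_FG=m(F)J_F'(\theta),\qquad 0<m(F)<\infty,\qquad\text{for all }F\in\mathcal P_\theta. \tag{7}$$

It may be randomized, and it may contain constants tuned to the true law, provided that (7) holds with those constants fixed. Its normalized variance per customer, at $\theta_*$ and under the true law, is

$$V(G)\triangleq M\,E\eta\,EG^2/m^2.$$

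Let $r_*=1/\bar T(\theta_*)$ and $G_*=G_{r_*}$. Let $N_n$ be the number of customers served in the first $n$ steps of (1).

**Theorem 3.1.** Let $0<a'<\theta_*<b'<1$. Run (1) with the estimators $G_{r_n}$, where $r_n\ge0$ is any function of the earlier steps.

(i) If $a_n>0$, $\sum_n a_n=\infty$, and $\sum_n a_n^2<\infty$, then $\theta_n\to\theta_*$ w.p.1.

(ii) Suppose that $J''(\theta_*)$ exists. Let $r_n$ be the reciprocal of the average system time so far (zero if undefined). Let $a_n=a/n$, with $\beta\triangleq a\,m_{r_*}J''(\theta_*)>1/2$. Then

$$\sqrt{N_n}\,(\theta_{n+1}-\theta_*)\Rightarrow\mathcal N\Big(0,\ \frac{\beta^2}{2\beta-1}\,\frac{V(G_*)}{J''(\theta_*)^2}\Big).$$

Statement (ii) also holds for Fu's algorithm, with $G_{\rm F}$ and $E\eta$ in place of $G_*$ and $m_{r_*}$.

*Proof.* Generate each busy period from its own input sequence. Since $D$ increases with $\theta$, (6) bounds all the $G_r$, for $\theta\in[a',b']$, by one variable with a finite third moment. Theorem 2.1 gives

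$$E[(\theta_{n+1}-\theta_*)^2\mid\text{past}]\le(\theta_n-\theta_*)^2-2a_n(1-b')J'(\theta_n)(\theta_n-\theta_*)+Ka_n^2.$$

By the Robbins-Siegmund theorem (Ref.18), $|\theta_n-\theta_*|$ converges and the subtracted terms are summable. This proves (i).

At $\theta_*$ there are no ties among the $S_n$, w.p.1. By dominated convergence, the mean cycle length, the mean total system time of a cycle, $m_r$, and $\operatorname{Var}G_r$ are continuous at $(\theta_*,r_*)$. The martingale strong law gives $N_n/(2n)\to E\eta$ and $r_n\to r_*$. Also $a_nG_n\to0$ w.p.1, so the projection is eventually inactive. From then on,

$$\theta_{n+1}-\theta_*=(1-\beta_n/n)(\theta_n-\theta_*)-a\epsilon_n/n,$$

where $\beta_n\to\beta$ is predictable. The $\epsilon_n$ are martingale differences with bounded conditional third moments, and their conditional variances tend to $EG_*^2$. For such a recursion, Fabian's theorem (Ref.19) gives

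$$\sqrt n(\theta_n-\theta_*)\Rightarrow\mathcal N\big(0,\,a^2EG_*^2/(2\beta-1)\big).$$

This proves (ii). The argument for $G_{\rm F}$ is the same. $\square$

The best gain is $\beta=1$ for either algorithm, so the quantity to compare is $V$. We next identify the information bound for $V$.

Let $\mathcal H$ be the space of functions $h=h^{(1)}(\xi)+h^{(2)}(A)$ with both terms centered and square integrable. Put $U_h=\sum h(\xi_{n+1},A_{n+1})$. By Wald's identity,

$$E[U_hU_{h'}]=E[hh']/q,$$

so these variables form a closed subspace of $L^2$. At $\theta_*$, let $U_\varphi$ be the projection of $G_{\rm F}$ on this subspace, and define

$$V_*=E\varphi^2,\qquad \operatorname{eff}(G)=V_*/V(G).$$

For bounded $h$ and small $t$, let $F_{t,h}$ have density $(1+th^{(1)})(1+th^{(2)})$ with respect to the true law. Call $G$ *regular* if, along each such path, $E_tG^2$ stays bounded and the multiplier is continuous at $t=0$.

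Let $\Pi$ be the projection onto $\{\sum_{j=1}^MU_h^{(j)}:h\in\mathcal H\}$, where $j$ labels the busy period.

**Lemma 3.1.** The estimators $G_{\rm F}$ and $G_r$ are regular. Every regular $G$ satisfies

$$\Pi G=\frac{mq}{M}\sum_{j=1}^MU_\varphi^{(j)},\qquad \operatorname{eff}(G)=1-\frac{\|G-\Pi G\|^2}{\|G\|^2}. \tag{8}$$

*Proof.* For $(t,\theta)$ near $(0,\theta_*)$, the increments are stochastically dominated by one variable with negative mean and seven moments. Thus $E_t\eta^7$ and $E_tD^7$ are locally bounded.

Let $X$ be a statistic of the $M$ busy periods with $E_tX^2$ locally bounded, and let $N$ be their total number of customers. Each $E_t[X;N=n]$ is a polynomial in $t$. Its derivative is at most $KnE_t[|X|;N=n]$ in absolute value, and the sum of these bounds over $n>k$ is at most $K(E_tX^2\,E_tN^4)^{1/2}/k$. We may therefore differentiate term by term:

$$\frac{d}{dt}E_tX\Big|_{t=0}=E\Big[X\sum_{j=1}^MU_h^{(j)}\Big]. \tag{9}$$

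In particular, $E_t\eta$ and $b$ are continuous in $t$. With (6), this proves the first assertion.

Since $J'(\theta_*)=0$, taking $X=G_{\rm F}$ in (9) gives $\partial_tJ'=E[\varphi h]$ at $(0,\theta_*)$. Taking $X=G$ then gives

$$E\Big[G\sum_{j=1}^MU_h^{(j)}\Big]=mE[\varphi h].$$

Bounded functions are dense in $\mathcal H$, so this identifies $\Pi G$. Finally, $\|\Pi G\|^2=m^2qV_*/M$, which yields the second formula. $\square$

Thus $\operatorname{eff}(G)\le1$ for regular estimators. The same bound $V_*$ applies to algorithms of any form.

**Theorem 3.2.** Suppose that $J''(\theta_*)$ exists. Let $\hat\theta_N$ be the output of any algorithm that observes $N$ customers. Then

$$\sup_{\mathcal I}\ \liminf_{N\to\infty}\ \max_{h\in\mathcal I}\ N\,E_F\big(\hat\theta_N-\theta_*(F)\big)^2\ \ge\ \frac{V_*}{J''(\theta_*)^2},$$

where $F=F_{1/\sqrt N,h}$ and $\mathcal I$ ranges over finite sets of bounded elements of $\mathcal H$.

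*Proof.* The series for $\partial_tE_tY'$ and $\partial_tE_t\eta$ in the preceding proof converge uniformly near $(0,\theta_*)$. Their terms are continuous in $(t,\theta)$, because ties have probability zero. Hence

$$J_t'(\theta)=J''(\theta_*)(\theta-\theta_*)+tE[\varphi h]+o(|t|+|\theta-\theta_*|).$$

Since $J_t'$ is increasing, its root has derivative $-E[\varphi h]/J''(\theta_*)$ at $t=0$. The efficient influence function of $\theta_*(F)$ is therefore $-\varphi/J''(\theta_*)$.

Whatever controls it applies, the algorithm is a randomized function of $N$ i.i.d. pairs $(\xi_i,A_i)$. The local asymptotic minimax theorem (Ref.20, Theorem 25.21) bounds the displayed risk below by the variance of the efficient influence function. $\square$

## 4. Efficiency in Heavy Traffic

We keep the input law fixed and let $\theta\uparrow1$. Put $\sigma^2=\operatorname{Var}Z$, which has a positive limit. The letter $K$ denotes constants that do not depend on $\theta$ when $\theta$ is close to 1.

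**Lemma 4.1.** As $\theta\uparrow1$:

(i) $EH^6+EI^6\le K$, and $\mu/K\le q\le K\mu$.

(ii) $E\eta^j\le K\mu^{1-2j}$ for $j=1,\dots,5$.

(iii) $E[I_n^3\mid\mathcal F_j,\xi_{j+1}]\le K$ on the event $\{n\in\mathcal C_j\}$.

(iv) Both $\bar T$ and $\mu\bar T'$ equal $\sigma^2/(2\mu)+O(1)$.

*Proof.* (i) There is a fixed $\delta>0$ with $P(Z>\delta)\ge\delta$ and $P(Z<-\delta)\ge\delta$. Hence the renewal measures of the ascending and descending ladder heights give mass at most $K$ to every unit interval. By reversal, they are the occupation measures of the walk before $\eta$ and before $\tau$, respectively. Conditioning on the position before the last step gives

$$P(I>x)\le K\sum_{i\ge0}P(A>x+i),\qquad pP(H>x)\le K\sum_{i\ge0}P(\xi>x+i).$$

Since $p\ge\delta$, the moment bounds follow. Also $\mu/q=EI\in[\delta^2,K]$.

(ii) Define

$$U\triangleq\sum(Z_{n+1}+\mu)=\mu\eta-I.$$

By (2) and (i), $\mu^jE\eta^j\le KE\eta^{j/2}$ for $2\le j\le5$. Starting from $E\eta\le K/\mu$, this gives the claim for $j=2$ and then for $j=4$. Hölder's inequality gives the same bound for $j=5/2$ and $j=3$, and the case $j=5$ follows.

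(iii) If $S_{j+1}\le S_n$, then $I_n\le A_{j+1}$. Otherwise, $I_n$ is the overshoot of a fresh descending ladder process across a given level. By the renewal measure bound, it exceeds $y$ with probability at most $K\sum_{i\ge0}P(I>y+i)$, whatever the level. Now use (i).

(iv) Taking $n=0$ in (iii) gives $E[IB]=E\sum_{j<\eta}\xi_{j+1}I\le KE\eta$. Apply (3). $\square$

From now on $\theta=\theta_*$ and $c\to\infty$. Since $\theta_*^2\bar T'(\theta_*)=c$, the optimal load $\rho=\theta_*$ tends to 1. Write

$$\kappa=-C'(\theta_*)=\bar T'(\theta_*),\qquad \ell=\sigma^2/\mu^2.$$

By Lemma 4.1(iv), $\kappa=\ell/2+O(1/\mu)$.

**Theorem 4.1.** Let the inputs have seven finite moments, with $\xi$ or $A$ atomless. As $c\to\infty$,

$$\operatorname{eff}(G_*)\ge1-K(1-\rho)^2,\qquad V(G_*)\sim V_*\sim\ell^3.$$

*Proof.* Put $r=r_*$. Write $X\approx X'$ if $\|X-X'\|^2\le K\mu^{-3}$. We will prove that

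$$\Phi_r\approx\kappa U. \tag{10}$$

Two applications of Hölder's inequality give, for any random variables $\Delta_n$,

$$\Big\|\sum\Delta_n\Big\|^2\le(E\eta^4)^{1/3}\Big(E\sum|\Delta_n|^3\Big)^{2/3}.$$

By Lemma 4.1(ii), it follows that

$$E\sum|\Delta_n|^3\le K/\mu\quad\Longrightarrow\quad\sum\Delta_n\approx0. \tag{11}$$

In particular, bounded summands are negligible.

*Step 1: the last two terms of (4).* The third term satisfies the hypothesis of (11), because $E\xi^6<\infty$. For the fourth, use (5) and set

$$\Delta_j=\xi_{j+1}\sum_{n\in\mathcal C_j}v_nI_n.$$

Minkowski's inequality and Lemma 4.1(iii) give $E[|\Delta_j|^3\mid\mathcal F_j]\le K$ on $\{\eta>j\}$. Both terms are therefore $\approx0$.

*Step 2: the first term.* By orthogonality of martingale differences and Lemma 2.1,

$$\Big\|\sum R_n(\xi_{n+1}-1)\Big\|^2\le KE\sum S_n^2\le K\sum_{k\ge0}p^kk^2\le K\mu^{-3}.$$

Next, $R_n$ is an upper Riemann sum for $\int_0^{S_n}e^{-rx}dx$. Its error $\Delta_n$ is at most $r$ times the sum of the squared rises of $n$. Lemma 2.1 gives

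$$E\sum|\Delta_n|^3\le r^3\sum_{k\ge0}p^kk^3EH^6\le K/\mu.$$

Combining Steps 1 and 2,

$$\Phi_r\approx\frac1r\sum(1-e^{-rS_n})+\kappa\sum e^{-rS_n}Z_{n+1}. \tag{12}$$

*Step 3: cancellation.* Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=re^{-r\max(x,0)}$. Then $f'(x)=1-e^{-rx}$ for $x\ge0$. By Lemma 4.1(iv),

$$\kappa\mu=1/r+O(1),\qquad \kappa r\,EZ^2/2=1/r+O(1).$$

Subtracting $\kappa U$ from (12) and discarding bounded summands gives

$$\Phi_r-\kappa U\approx-\kappa\sum\Big\{f'(S_n)Z_{n+1}+\tfrac12f''(S_n)EZ^2\Big\}.$$

The function $f''$ is $r^2$-Lipschitz, and $f(S_\eta)=rI^2/2$. By Taylor's formula, the last sum equals

$$\tfrac12rI^2-\tfrac12\sum f''(S_n)(Z_{n+1}^2-EZ^2)+O\Big(r^2\sum|Z_{n+1}|^3\Big).$$

The squared norms of these three terms are at most $Kr^2$, $Kr^2E\eta$, and $Kr^4E\eta^2$. Each is $O(\mu)$. Since $\kappa^2\le K\mu^{-4}$, (10) follows.

*Step 4: conclusion.* By (10), $G_*\approx\kappa(U^{(1)}+U^{(2)})/2$. The right side lies in the range of $\Pi$, because $Z+\mu\in\mathcal H$. Its squared norm is $\kappa^2\sigma^2/(2q)$, which has exact order $\mu^{-5}$. Formula (8) gives $\operatorname{eff}(G_*)\ge1-K\mu^2$.

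Finally,

$$1/b=1-pEe^{-rH}=q+rqEW+O(\mu^2)\sim2q.$$

Hence $qm_r\sim\mu/2$, and

$$V(G_*)\sim\frac{\kappa^2\sigma^2}{(qm_r)^2}\sim\ell^3.\qquad\square$$

## 5. Lower Bounds for Other Multipliers

Condition (7) prescribes the mean of $G$ under every input law, including laws with a lower load. Those means depend on the multiplier, and they constrain the variance at the true law. We keep the assumptions of Theorem 4.1, and allow $M$ to depend on $c$ provided that $M\mu\to0$.

Fix $s>1$; constants may now depend on $s$. Define

$$\lambda=\frac{s^2-1}{2},\quad \gamma=\frac{(s-1)\mu}{\sigma^2},\quad \check Z=\theta\xi-\min(A,1/\mu),\quad \Lambda=\log Ee^{-\gamma\check Z}.$$

Let $F_s$ have density $e^{-\gamma\check Z-\Lambda}$ with respect to the true law. This density is bounded, and it factors into functions of $\xi$ and $A$. Since $-\gamma\check Z\le K$, Taylor expansion gives

$$\Lambda=\lambda/\ell+O(\mu^3),\qquad E_sZ=-s\mu+O(\mu^2). \tag{13}$$

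Thus $F_s\in\mathcal P_\theta$ for small $\mu$, and its spare capacity is about $s$ times the true one.

Let $L_s$ be the likelihood ratio of one busy period. Put

$$\psi_s(t)=e^{-\lambda t}-1,\qquad \nu(dt)=(2\pi t^3)^{-1/2}e^{-t/2}\,dt,\quad t>0.$$

Then $t\,\nu(dt)$ is the $\chi^2_1$ distribution.

**Lemma 5.1.** As $c\to\infty$:

(i) $\|L_s-1-\psi_s(\eta/\ell)\|\le K\mu$.

(ii) $\ell q\,E\psi(\eta/\ell)\to\int\psi\,d\nu$ for every continuous $\psi$ with $|\psi(t)|\le K(t+t^4)$.

(iii) $\|Y'-\eta^2/2\|^2\le K\mu^{-5}$.

(iv) $E_s\eta/E\eta\to1/s$, and $J'_{F_s}(\theta_*)/\ell\to(s^{-2}-1)/2$.

*Proof.* (i) We have $L_s=\exp(-\gamma\sum\check Z_{n+1}-\Lambda\eta)$. Since $\sum\check Z_{n+1}\ge S_{\eta-1}+\check Z_\eta\ge-1/\mu$, it follows that $L_s\le K$.

Outside an event of probability at most $E\eta\,P(A>1/\mu)\le K\mu^6$, no truncation occurs. In that case $I\le1/\mu$, and

$$L_s=e^{\gamma I-\Lambda\eta}=e^{-\Lambda\eta}(1+\gamma I)+O(\mu^2I^2). \tag{14}$$

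Also $|e^{-\Lambda\eta}-e^{-\lambda\eta/\ell}|\le K\mu^3\eta$. Lemma 4.1 now gives (i).

(ii) Take expectations in (14). We have $EL_s=1$, and $E[I(1-e^{-\Lambda\eta})]\le\Lambda\|I\|\,\|\eta\|\le K\mu^{1/2}$. Therefore

$$E[1-e^{-\lambda\eta/\ell}]=\gamma EI+O(\mu^{3/2}).$$

Since $EI=\mu/q$,

$$\ell q\,E[1-e^{-\lambda\eta/\ell}]\to s-1=\sqrt{1+2\lambda}-1\qquad\text{for all }\lambda>0.$$

These functions of $\lambda$ are concave, so their derivatives converge as well:

$$qE[\eta e^{-\lambda\eta/\ell}]\to(1+2\lambda)^{-1/2}.$$

Hence, under the probability measure $q\eta\,dP$, the variable $\eta/\ell$ converges in distribution to $\chi_1^2$. Its fourth moment under this measure is bounded, by Lemma 4.1(ii). Uniform integrability gives (ii).

(iii) We have $|Y'-\eta^2/2|\le\eta\,(1+\max_{n\le\eta}|S_n'-n|)$. By the Cauchy-Schwarz inequality and (2), the squared norm is at most $K(E\eta^4\,E\eta^2)^{1/2}\le K\mu^{-5}$.

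(iv) By (i)-(iii) and the Cauchy-Schwarz inequality,

$$qE[\eta L_s]\to\int te^{-\lambda t}d\nu=\frac1s,\qquad \frac q\ell E[Y'L_s]\to\int\frac{t^2}2e^{-\lambda t}d\nu=\frac1{2s^3}.$$

Divide the second limit by the first, and use $C'/\ell\to-1/2$. $\square$

Let $\mathbf L_s=\prod_{j=1}^ML_s^{(j)}$ be the likelihood ratio of $M$ busy periods. By the lemma, $\varepsilon\triangleq\|L_s-1\|^2\le K\mu$. Expanding the product into orthogonal terms gives

$$\Big\|\mathbf L_s-1-\sum_{j=1}^M(L_s^{(j)}-1)\Big\|^2=(1+\varepsilon)^M-1-M\varepsilon=o(M\mu).$$

Now $1/(\ell q)$ has exact order $\mu$. Hence, for any finite combination $\psi=\sum_id_i\psi_{s_i}$,

$$\frac{\ell q}{M}\Big\|\sum_id_i(\mathbf L_{s_i}-1)\Big\|^2\to\int\psi^2d\nu. \tag{15}$$

**Theorem 5.1.** Fix $\alpha\ge0$. For each $c$, let $G$ be any estimator, regular or not, with multiplier $(E\eta)^\alpha$ and based on $M=o(1/(1-\rho))$ busy periods. Then

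$$\limsup_{c\to\infty}\operatorname{eff}(G)\le e(\alpha)\triangleq\frac{8\,\Gamma(1+\alpha/2)^2}{\sqrt\pi\,\Gamma(\alpha+1/2)\,(\alpha^2+6\alpha+3)}.$$

In particular, $e(1)=2/5$ and $e(2)=32/(57\pi)$. Moreover, $\operatorname{eff}(G_{\rm F})\to2/5$.

*Proof.* Define

$$f_\alpha(t)=\frac{\sqrt\pi\;t^{(\alpha+1)/2}(t-\alpha)}{2^{(\alpha+3)/2}\,\Gamma(1+\alpha/2)}.$$

Evaluating gamma integrals gives

$$\int f_\alpha\psi_s\,d\nu=\frac{s^{-\alpha}(s^{-2}-1)}2,\qquad\int f_\alpha^2\,d\nu=\frac1{e(\alpha)}.$$

Since $EG=0$, condition (7) and Lemma 5.1(iv) give

$$\frac{E[G(\mathbf L_s-1)]}{\ell m}=\frac{m(F_s)}m\,\frac{J'_{F_s}(\theta_*)}\ell\to\int f_\alpha\psi_s\,d\nu.$$

Take linear combinations, and apply the Cauchy-Schwarz inequality and (15). For every nonzero $\psi$ in the span of the $\psi_s$, we obtain

$$\Big(\int f_\alpha\psi\,d\nu\Big)^2\le\liminf_{c\to\infty}\frac{V(G)}{\ell^3}\int\psi^2d\nu.$$

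This span is dense in $L^2(\nu)$. Indeed, if $g$ is orthogonal to every $\psi_s$, then differentiation in $\lambda$ shows that the finite signed measure $tg(t)\,\nu(dt)$ has zero Laplace transform, so $g=0$.

Letting $\psi\to f_\alpha$ gives $\liminf V(G)/\ell^3\ge1/e(\alpha)$. The bound follows because $V_*\sim\ell^3$.

For Fu's estimator, Lemma 5.1(iii) and $\kappa=\ell/2+O(1/\mu)$ give $\|G_{\rm F}-(\eta^2-\ell\eta)/2\|^2\le K\mu^{-5}$. By Lemma 5.1(ii),

$$\frac{V(G_{\rm F})}{\ell^3}=\frac{qEG_{\rm F}^2}{\ell^3}\to\frac14\int(t^2-t)^2d\nu=\frac{15-6+1}{4}=\frac52.\qquad\square$$

Thus Fu's estimator is asymptotically the best one for its multiplier. Any first-order improvement with so few busy periods requires changing the multiplier. The next theorem shows which change full efficiency requires.

**Theorem 5.2.** For each $c$, let $G$ be a regular estimator based on $M=o(1/(1-\rho))$ busy periods, with an arbitrary multiplier $m$. If $\operatorname{eff}(G)\to1$, then

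$$\frac{m(F_s)}{m}\to\frac{2s}{1+s}\qquad\text{for every }s>1.$$

*Proof.* Apply $\Pi$ to the relation $G_*\approx\kappa(U^{(1)}+U^{(2)})/2$. By (8) and $qm_{r_*}\sim\mu/2$,

$$\|U_\varphi-(\ell/\mu)U\|=o(\|U_\varphi\|).$$

Since $\operatorname{eff}(G)\to1$, (8) then gives

$$\Big\|G-\frac{mq\ell}{M\mu}\sum_{j=1}^MU^{(j)}\Big\|=o(\|G\|).$$

Take the inner product with $(\mathbf L_s-1)/(\ell m)$. By (15) and $V(G)\sim\ell^3$, the error contributes $o(1)$. Wald's identity, (13), and Lemma 5.1(iv) give

$$\frac{m(F_s)}m\,\frac{J'_{F_s}(\theta_*)}\ell=\frac q\mu(E_sZ+\mu)E_s\eta+o(1)\to\frac{1-s}s.$$

Divide by $(s^{-2}-1)/2$. $\square$

Lastly, the passage to heavy traffic cannot be omitted.

**Theorem 5.3.** Suppose that the true arrivals are Poisson, and that $\xi$ has a finite exponential moment and at least three support points. For fixed $c$ and $M$, the supremum of $\operatorname{eff}(G)$ over all regular estimators, with all multipliers, is less than 1.

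*Proof.* Keep the arrival law fixed, and vary $x=E\xi$ and $y=E\xi^2$. By the Pollaczek-Khinchine formula,

$$\bar T'=x+\frac{\theta y(2-\theta x)}{2(1-\theta x)^2}.$$

The equation $J'(\theta_*)=0$ therefore defines the curve

$$y=\frac{2(\kappa-x)(1-\theta x)^2}{\theta(2-\theta x)},$$

which is not affine on any interval. Since $\partial_tJ'=E[\varphi h]$, the equation $E_F\varphi=0$ defines the tangent line to this curve at the true law.

The functions $1,\xi,\xi^2$ are linearly independent. Hence, for every $\delta>0$, densities within $\delta$ of 1 produce a full neighborhood of the true $(x,y)$. Since $\eta$ has an exponential tail, we may choose $\delta$ with $E(1+\delta)^{2\eta}<\infty$. Take such a law $F$ on the curve and off the tangent line. Its likelihood ratio $\mathbf L$ for $M$ busy periods is in $L^2$.

By (7) and (8), every regular $G$ satisfies

$$E[G\mathbf L]=0,\qquad E[(\Pi G)\mathbf L]=mq\,E_F\eta\,E_F\varphi\ne0.$$

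The Cauchy-Schwarz inequality now gives

$$\frac1{\operatorname{eff}(G)}-1=\frac{\|G-\Pi G\|^2}{\|\Pi G\|^2}\ge\frac{Mq\,(E_F\eta\,E_F\varphi)^2}{V_*\|\mathbf L\|^2}.$$

The right side is positive and does not depend on $G$. $\square$

## 6. Conclusions

For the scale-parameter problem studied here, multiplying the gradient by $E\eta$ forfeits three fifths of the information in heavy traffic. No estimator from a bounded number of busy periods can recover it while keeping that multiplier. The multiplier $EI\cdot Ee^{-rW}$ recovers all but a fraction $O((1-\rho)^2)$, and retains both the linear running time and the elementary convergence proof. By Theorem 3.2, whenever $J''(\theta_*)$ exists, no algorithm of any form can improve on the optimally tuned recursion by more than that fraction in local asymptotic minimax risk.

We have not determined the exact order of the smallest possible loss, which Theorem 5.3 shows can be positive at every load. Our construction also depends on the ladder structure of a single server, and the existence of efficient multipliers for multiserver queues and networks remains open.

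## References

1. FU, M.C., *Convergence of a Stochastic Approximation Algorithm for the GI/G/1 Queue Using Infinitesimal Perturbation Analysis,* Journal of Optimization Theory and Applications, Vol.65, pp.149-160, 1990.
2. SURI, R. and ZAZANIS, M.A., *Perturbation Analysis Gives Strongly Consistent Sensitivity Estimates for the M/G/1 Queue,* Management Science, Vol.34, pp.39-64, 1988.
3. CHONG, E.K.P. and RAMADGE, P.J., *Optimization of Queues Using an Infinitesimal Perturbation Analysis-Based Stochastic Algorithm with General Update Times,* SIAM Journal on Control and Optimization, Vol.31, pp.698-732, 1993.
4. L'ECUYER, P. and GLYNN, P.W., *Stochastic Optimization by Simulation: Convergence Proofs for the GI/G/1 Queue in Steady-State,* Management Science, Vol.40, pp.1562-1578, 1994.
5. CHEN, X., LIU, Y., and HONG, G., *An Online Learning Approach to Dynamic Pricing and Capacity Sizing in Service Systems,* arXiv:2009.02911.
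6. LI, X., LIANG, J., CHEN, X., and ZHANG, Z., *Convergence and Inference of Stream SGD, with Applications to Queueing Systems and Inventory Control,* arXiv:2309.09545.
7. TANG, Q.Y., L'ECUYER, P., and CHEN, H.F., *Asymptotic Efficiency of Perturbation-Analysis-Based Stochastic Approximation with Averaging,* SIAM Journal on Control and Optimization, Vol.37, pp.1822-1847, 1999.
8. GLYNN, P.W. and RHEE, C.H., *Exact Estimation for Markov Chain Equilibrium Expectations,* Journal of Applied Probability, Vol.51A, pp.377-389, 2014.
9. WANG, J. and RHEE, C.H., *Unbiased Derivative Estimation for Stationary Mean of Parameterized Markov Chains,* arXiv:2606.11487.
10. MARSHALL, K.T., *Some Inequalities in Queuing,* Operations Research, Vol.16, pp.651-668, 1968.
11. MINH, D.L. and SORLI, R.M., *Simulating the GI/G/1 Queue in Heavy Traffic,* Operations Research, Vol.31, pp.966-971, 1983.
12. ASMUSSEN, S., *Applied Probability and Queues,* 2nd Edition, Springer, New York, 2003.
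13. HENDERSON, S.G. and GLYNN, P.W., *Approximating Martingales for Variance Reduction in Markov Process Simulation,* Mathematics of Operations Research, Vol.27, pp.253-271, 2002.
14. AMARI, S. and KAWANABE, M., *Information Geometry of Estimating Functions in Semi-Parametric Statistical Models,* Bernoulli, Vol.3, pp.29-54, 1997.
15. BARANKIN, E.W., *Locally Best Unbiased Estimates,* Annals of Mathematical Statistics, Vol.20, pp.477-501, 1949.
16. PITTS, S.M., *Nonparametric Estimation of the Stationary Waiting Time Distribution Function for the GI/G/1 Queue,* Annals of Statistics, Vol.22, pp.1428-1446, 1994.
17. GUT, A., *Stopped Random Walks: Limit Theorems and Applications,* 2nd Edition, Springer, New York, 2009.
18. ROBBINS, H. and SIEGMUND, D., *A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications,* Optimizing Methods in Statistics, Academic Press, New York, pp.233-257, 1971.
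19. FABIAN, V., *On Asymptotic Normality in Stochastic Approximation,* Annals of Mathematical Statistics, Vol.39, pp.1327-1332, 1968.
20. VAN DER VAART, A.W., *Asymptotic Statistics,* Cambridge University Press, Cambridge, 1998.
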